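# Limits to Proportional-Fair Sharing with Random Length Scheduling Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sharing of one transmitter when a selected user holds it for a number of slots that depends on that user's channel. Kushner and Whiting extended proportional fair sharing to this case, and noted that for correlated channels a scheduler should gain by planning over several intervals. We ask how much of the gain can be guaranteed when memory and work per slot are polynomial in the description of the system. The channels are independent, stationary, fully observed finite Markov chains, and performance is the geometric mean of the long run throughputs. The negative results assume PSPACE ≠ MA, which holds unless the polynomial hierarchy collapses.

Let $K$ bound both the interval lengths and the mixing time. If the transmitter never idles, a simple rule attains the fraction $1/(192K)$ of the optimum, and the fraction $K^{-1+\delta}$ cannot be guaranteed for any fixed $\delta>0$. If it may idle, then $1/10$ can be guaranteed, but $1-\delta$ cannot with resources that are also polynomial in $1/\delta$. Even with intervals of one or two slots, $1-\delta$ cannot be guaranteed with resources polynomial in $\log(1/\delta)$, although it can be with single slots.

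## 1 Introduction and Background

A base station has data for $N$ mobile users whose channels vary at random. Time is slotted, and one user is served at a time. *Proportional fair sharing* (PFS) selects the user whose current rate is largest relative to its throughput so far. When each transmission takes one slot, this rule asymptotically maximizes the sum of the logarithms of the throughputs, under weak conditions on the channels [10, 17]. Correlation in time does no harm, and the scheduler stores only $N$ numbers.

In [9, Section 3.4], Kushner and Whiting let a transmission occupy a random number of slots. They derived a form of PFS that charges each user for the expected length of its interval, and stated that it is optimal for i.i.d. data. Neely [11] gave a general theory of variable length frames in the i.i.d. case. For correlated channels, [9] remarks that the rule need not be optimal and suggests planning beyond the current interval.

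The problem looks mild. The scheduler sees every channel and influences none. Its past decisions constrain the future only through the time at which the transmitter is next free. We show that this one number is enough to put the optimum out of reach of efficient schedulers, unless PSPACE = MA. For the model without idling, which is that of [9], we find the exact exponent of the best efficient guarantee. The lower bounds concern the long run throughput, and allow the scheduler to know all the statistics and to be designed with unlimited computation.

Earlier lower bounds have other sources. Neely's converse [12] limits the speed of convergence under unknown statistics, and not the limit itself. In [8] the difficulty is that channels are seen only when used. Restless bandits are PSPACE-hard [14], and online stochastic matching is PSPACE-hard to approximate within some constant [13], but in both the decisions steer a state with exponentially many values. For uncontrolled randomness, [4, 5] give simulation methods whose cost grows rapidly with the accuracy, and [4] gives a lower bound for algorithms that know the process only through a simulator. The closest result to our Theorem 4 is the PSPACE-hardness of pricing compound options [3], which also rests on nested expectations. To our knowledge, no hardness result was known for the scheduling model studied here.

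We use the interactive proof of Shamir and Shen [15, 16]. Deriving hardness for stochastic optimization from proof systems goes back at least to [6]. The work here is to make independent stationary channels, which share no clock, carry out the verification. Our positive results use the familiar method of relaxing constraints to hold in the mean and then thinning the requests [1, 7].

Section 2 gives the model and the results. Section 3 proves the matching bounds. Section 4 treats idling and short intervals.

## 2 The Model: Outline of Results

**The system.** There are $N\ge2$ users with infinite backlogs. The channel state of user $i$ in slot $t\geq0$ is $X_i(t)$.

**A1.** *The $X_i(\cdot)$ are mutually independent, stationary, irreducible and aperiodic finite Markov chains, with transition matrices $P_i$ and invariant laws $\pi_i$. They are unaffected by the scheduling.*

**A2.** *If user $i$ is selected in slot $t$, it is credited with $r_i(X_i(t))\ge0$ units of data. The next selection is due in slot $t+s_i(X_i(t))$, where $1\le s_i\le L$. The scheduler sees all present and past channel states, and may randomize.*

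**A3.** *The integer $K\ge L$ satisfies $P^K(x,y)\ge\pi(y)/2$ for all $x,y$, where $P$ and $\pi$ belong to the joint chain.*

A2 is the special case of [9] in which the channel state determines the length. When *idling* is allowed, the scheduler may also let one slot pass unused.

Let $\theta_i(t)$ be the expected data credited to user $i$ before slot $t$, divided by $t$. For a constant $d\ge0$, put

$$G(\theta)=\Big[\prod_i(d+\theta_i)\Big]^{1/N}. \tag{1}$$

Thus $N\log G$ is the PFS utility. The *value* of a scheduler is $\limsup_tG(\theta(t))$, and $G^*$ is the supremum of the values. The positive results also hold with $\liminf$. The examples work for any $d\in[0,L^{-2}]$.

**The size of a scheduler.** A system $S$ is specified by the rational number $d$, rational tables for $P_i,r_i,s_i$, and $K$ in unary. Let $|S|$ be the length of this description. A scheduler has *size* $Z$ if it is a Boolean circuit with $Z$ gates and inputs that is run once per slot. It reads its memory, the channel states and fresh random bits. It outputs new memory contents and a choice, which is acted on if a selection is due.

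The circuit and its initial memory may depend on $S$ in any way. Polynomial size covers the rules of [9] in finite precision, and any planning or learning rule with polynomial memory and work per slot.

Recall that a problem is in MA if its positive instances, and only those, have polynomial length certificates that pass a randomized polynomial time test with bounded error. The equality PSPACE = MA would collapse the polynomial hierarchy. It would follow if PSPACE had polynomial size circuits [2].

The first two theorems determine the exponent of the best guarantee.

**Theorem 1.** *Assume A1–A3, with no idling. A scheduler with value at least $G^*/(192K)$ can be constructed in time polynomial in $|S|$.*

**Theorem 2.** *Fix $\delta\in(0,1)$, and consider systems satisfying A1–A3, with no idling.*

*(a) It is PSPACE-hard to compute a number between $K^{-1+\delta}G^*$ and $G^*$.*

*(b) If every such system has a scheduler of size polynomial in $|S|$ with value at least $K^{-1+\delta}G^*$, then PSPACE = MA.*

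Permission to idle removes the large factor, but accurate approximation remains hard.

**Theorem 3.** *Consider systems satisfying A1–A3, with idling allowed, also in the definition of $G^*$.*

*(a) Every such system has a scheduler of size polynomial in $|S|$ with value at least $G^*/10$.*

*(b) If, for every such system and every $\delta>0$, there is a scheduler of size polynomial in $|S|$ and $1/\delta$ with value at least $(1-\delta)G^*$, then PSPACE = MA.*

At high accuracy, a second slot already causes trouble, even for nearly i.i.d. channels.

**Theorem 4.** *Consider systems satisfying A1–A3 with $L=2$, in which any two rows of each $P_i$ are within $1/(10N^2)$ in total variation. Idling may be allowed or not. Suppose that, for every such system and every $k$, there is a scheduler of size polynomial in $|S|$ and $k$ with value at least $(1-2^{-k})G^*$. Then PSPACE has polynomial size circuits.*

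**Comment on single slots.** For $L=1$ the schedulers described in Theorem 4 do exist. The attainable throughputs form a polytope whose vertices have polynomial bit length. Each vertex is therefore attained by a rule $\arg\max_i w_ir_i$ with weights of polynomial bit length. The optimum is a mixture of $N+1$ vertices. Multiply the mixing probabilities by $1-2^{-k}$ and round them up to $k+\lceil\log_2(N+1)\rceil$ bits. Their sum is still at most one.

**Comment on scope.** The lower bounds are worst case results, and the channels are artificial finite-state ones. In Theorems 2 and 3(b) both $N$ and $L$ grow. The loss exhibited in Theorem 4 is exponentially small. We do not determine the best constant in Theorem 3(a).

## 3 The Best Efficient Guarantee

**3.1. A Simple Rule: Proof of Theorem 1.** Define

$$\Psi_i(p)=\max\Big\{\sum_x\pi_i(x)r_i(x)\psi(x):\ 0\le\psi\le1,\ \sum_x\pi_i(x)\psi(x)\le p\Big\}.$$

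If user $i$ is selected in an expected fraction $p_i$ of the first $t$ slots, then $\theta_i(t)\le\Psi_i(p_i)$ and $\sum_ip_i\le1$. By dynamic programming, find integers $k_i\ge0$ with $\sum_ik_i\le2N$ that maximize $G$ at the vector $\widehat\theta_i=\Psi_i(k_i/N)$. The choice $k_i=\lceil Np_i\rceil$ is allowed, so $G^*\le G(\widehat\theta)$.

Let $\psi_i$ attain $\Psi_i(k_i/N)$. Let $\phi_i(x)$ be $\psi_i(x)/4$, rounded down to a power of $1/2$ if it is positive. Under $\pi$,

$$\sum_iE\phi_i\le1/2,\qquad E\,r_i\phi_i\ge\widehat\theta_i/8. \tag{2}$$

The scheduler works in cycles. It draws $j$ uniformly from $\{1,2\}$ and selects $j$ repeatedly until at least $K$ slots have passed. At the next selection each $i\ne j$ bids, independently, with probability $\phi_i(X_i)$. The lowest numbered bidder is selected, or $j$ if there is none. That interval ends the cycle, which lasts at most $3K$ slots.

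Condition on the past at the start of the cycle, on $j$, and on the path of $X_j$. This fixes the bidding time. By A1 and A3, the law of the other channels at that time is at least half of their invariant product law. Under the product law, (2) gives user $i\ne j$ expected data at least $\widehat\theta_i/16$. Since $P\{j\neq i\}\ge1/2$, user $i$ gets at least $\widehat\theta_i/64$ per cycle in expectation. Hence $\liminf_t\theta_i(t)\ge\widehat\theta_i/(192K)$ for every $i$. ∎

**3.2. The Verifier.** We turn to Theorem 2. Deciding a quantified Boolean formula $\Phi$ of length $n$ is PSPACE-complete. We can suppose that $n$ is large. The following form of IP = PSPACE will be used.

**Lemma 1** ([15, 16]). *There is a protocol with polynomially many rounds, over a prime field $\mathbb F$ of polynomial size, with these properties. In each round the verifier reads $O(\log n)$ bits from a prover, and then a uniform "coin" in $\mathbb F$ is revealed. The verifier is otherwise deterministic. It uses polynomial time and $O(\log n)$ bits of work space, and may look up earlier coins. The order of its readings and look-ups depends only on $\Phi$. If $\Phi$ is true, some prover always makes it accept. If $\Phi$ is false, it accepts with probability at most $1/4$.*

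We recall the protocol, since the space bound matters. Using existentially quantified copies of the variables, make the matrix of $\Phi$ a 3-CNF in which each variable occurs at most three times. Write it as a polynomial, of degree at most three in each variable. Remove the quantifiers from the inside, using $f|_0f|_1$ for $\forall$ and $1-(1-f|_0)(1-f|_1)$ for $\exists$. Before each removal, linearize in every remaining variable $z$ by $(1-z)f|_0+zf|_1$. This gives polynomials $f_m,\dots,f_0$ of degree at most three in each variable, and $f_0$ is the truth value.

Before round $j$ the verifier holds a claimed value of $f_{j-1}$ at the current point, starting with the claim $f_0=1$. The prover sends a cubic $g$, alleged to be $f_j$ as a function of the variable on which the next operation acts. The verifier checks that this operation turns $g$ into the claimed value. The new coin $\omega$ is assigned to that variable, and $g(\omega)$ is the new claim. The last claim is checked directly.

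A false claim becomes true with probability at most $3/|\mathbb F|$ per round, so $|\mathbb F|\ge12m$ suffices. The current point consists of coins, so only counters and $O(1)$ field elements are stored.

Run this protocol $n$ times in succession, rejecting if any run rejects. In all, the verifier performs a fixed sequence of $R=n^{O(1)}$ *operations*. Each reads a message bit, calls for a new coin, or looks up an old coin. Put

$$u=100R^2,\qquad w=u^2,\qquad H=Rw,\qquad \Lambda=8n^c,\qquad T=2\Lambda(H+2). \tag{3}$$

The integer $c$ will be chosen last. No exponent written $O(1)$ below depends on $c$.

**3.3. The Channels.** There are $w$ users called *cells*, which store the coins. There are $nw$ users called *masters*, which receive data when the verifier is convinced. Thus $N=(n+1)w$. The work space of the verifier will be encoded in the time of the next selection, measured on a master's clock.

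All the channels have the following form. In each slot the channel is *renewed* with a fixed probability, independently of everything else. Its *age* is the time since its last renewal, capped at $T$. Its state consists of the age and some labels drawn at or since that renewal, and there are no labels at age $T$. The state is then a function of the draws in the last $T$ slots. So A1 holds, and $P^T(x,\cdot)=\pi$.

*Cells.* A cell is renewed with probability $\eta=1/(uT)$, and then draws a uniform label $\omega\in\mathbb F$. At age $a<T$, cell $k$ displays the symbol $(k,\lfloor a/(2\Lambda)\rfloor,\omega)$. At age $T$ it displays $(k,*)$. Number the symbols $1,\dots,A-1$. A cell displaying $\sigma$ has $r=1$ and $s=\Lambda+\sigma$.

*Sessions.* A master is renewed with probability $1/T$. Each renewal starts a *session*, which lasts $T$ slots unless another renewal cuts it short. Measuring time from the start of the session, call the slots in $[2\Lambda\ell,2\Lambda(\ell+1))$ *stage* $\ell$.

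*The automaton.* We simulate the verifier by a finite automaton that reads one symbol in each of the stages $1,\dots,H$. It rejects if it ever reads the extra symbol $0$. Each operation is given $w$ consecutive stages.

- For a message bit, it takes the parity of the cell number in the first symbol.
- For a new coin, it waits. These $w$ stages are the *window* of that coin.
- For a look-up, it requires symbols from cells $1,\dots,w$ in order. A symbol $(k,e,\omega)$ read in stage $\ell$ has *date* $\ell-e$. The value returned is the label in the first symbol whose date lies in the window of the coin. It rejects if the order is wrong or there is no such symbol.

Let the states be $0,\dots,Q-1$, with initial state $0$ and transition map $\nu(q,\sigma)$. The automaton does not depend on $\Lambda$, and $B=QA=n^{O(1)}$. Take $c$ large enough that $B\le\Lambda/8$.

*Masters.* During a session the master draws independent *keys* $\kappa_1,\dots,\kappa_H$, uniform on $\{0,\dots,\Lambda/8-1\}$. It draws $\kappa_1$ at age $0$, and $\kappa_\ell$ at the start of stage $\ell$ for $\ell\ge2$. Its state retains only the latest two keys. For $1\le\ell\le H$, $0\le q<Q$ and $0\le\sigma<A$, define the ages

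$$\mathrm{post}(\ell,q)=(2\ell+1)\Lambda+\kappa_\ell+Aq,\qquad \mathrm{gate}(\ell,q,\sigma)=\mathrm{post}(\ell,q)+\Lambda+\sigma. \tag{4}$$

The posts of *level* $\ell$ lie in stage $\ell$. The gates of level $\ell$ are $B$ consecutive slots in stage $\ell+1$. The master's interval lengths are as follows.

- In stage $0$, the length is the time remaining until $\mathrm{post}(1,0)$.
- At $\mathrm{gate}(\ell,q,\sigma)$ with $\ell<H$, it is the time remaining until $\mathrm{post}(\ell+1,\nu(q,\sigma))$.
- In every other state it is $\Lambda$.

Call intervals of the first two kinds *jumps*. The master has $r=1$, a *prize*, at $\mathrm{gate}(H,q,\sigma)$ when $\nu(q,\sigma)$ is accepting. Otherwise it has $r=0$.

Selecting a cell that displays $\sigma$ at $\mathrm{post}(\ell,q)$ leads to $\mathrm{gate}(\ell,q,\sigma)$. So a scheduler that selects the master in stage $0$, and then alternates between cells and the master, runs the automaton.

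All lengths lie in $[3\Lambda/4,4\Lambda]$. In particular, at most one selection falls on the gates of any one level, and a session yields at most one prize. A1–A3 hold with $L=4\Lambda$ and $K=T$. For fixed $c$, the system can be written down in time polynomial in $n$.

**3.4. Storing the Coins.** The cells cannot be told when to draw. The dates let the automaton use a cell that happened to draw at the right time.

Fix the starting time of a session, and a coin with window $\{e,\dots,e+w-1\}$. Consider the lowest numbered cell that is renewed in stages $e-1,\dots,e+w-1$, and its first renewal there. Say that the coin is *stored* if this renewal exists, lies in stages $e,\dots,e+w-2$, and is that cell's last in the $T$ slots of the session.

A cell last renewed in stage $e'$ shows the date $e'$ or $e'+1$, if it shows one at all. So, for a stored coin, the chosen cell shows a date in the window at every later look-up, and no lower numbered cell does. Every correctly ordered look-up therefore returns the label drawn at that renewal.

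The probability that no cell is renewed in these stages is at most $\exp(-2\Lambda w^2\eta)\le e^{-50R}$. Given the chosen cell, the probabilities of the possible slots for its first renewal are within a factor two of each other. So that renewal falls in one of the two excluded stages with probability at most $4/w$. A further renewal has probability at most $\eta T=1/u$. The sum of these three bounds is at most $2/u$. There are at most $R$ coins, so

$$P\{\text{some coin of the session is not stored}\}\le 2R/u\le1/50. \tag{5}$$

**Lemma 2.** *If $\Phi$ is true, there is a scheduler that wins prizes at an expected rate of at least $1/(60T)$ per slot, and has $\liminf_t\theta_i(t)\ge1/(60NT)$ for every $i$.*

*Proof.* Divide time into frames of $3T$ slots, assigned to the masters in rotation. By default select cell 1. Suppose that the assigned master is renewed in the first $T$ slots of its frame. Cell intervals are shorter than $2\Lambda$, so a selection falls due in stage $0$. Run the automaton from there, sending the messages of the honest prover and supplying the cells in order for look-ups. Return to the default when the run ends or fails, or the master is renewed again. This happens before the frame ends.

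With probability $(1-1/T)^{2T-1}\ge1/16$, the master is renewed exactly once in the first $T$ slots and not in the next $T$. By (5) and independence, the prize is won with probability at least $1/20$. When it is won, every cell has been selected during a look-up. Both bounds follow. ∎

**3.5. Shortcuts.** The scheduler may select any user at any selection time, so it might try to reach a prize without running the automaton. The keys prevent this.

**Lemma 3.** *Let $\Phi$ be false. For any scheduler that does not idle, and given any history before a session starts, that session yields a prize with probability at most $p_0=n^{O(1)}/\Lambda$.*

*Proof.* We may suppress further renewals of our master during the session, since this can only increase the probability. An *arrival* at level $\ell$ is a selection time that is a gate of level $\ell$. Call it *regular* if the two preceding intervals are our master's jump to a post of level $\ell$, followed by a cell interval or an interval of length $\Lambda$.

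Fix $\ell$. Condition on everything before $\kappa_\ell$ is drawn, and on the whole paths of the other users. This fixes the first selection time $\tau$ at or after the draw. The key is still uniform, so any fixed slot is a gate of level $\ell$ with probability at most $8B/\Lambda$. There are two ways to arrive irregularly.

First, the scheduler may arrive without taking our master's jump to level $\ell$. The gates lie less than $17\Lambda/4$ slots after the draw, so at most five intervals lead from $\tau$ to the arrival. Any of these that belongs to our master has length $\Lambda$. The lengths offered by the other users are fixed by the conditioning. Hence the arrival lies in a fixed set of at most $1+N+\dots+N^5\le2N^5$ slots, however the choices depend on $\kappa_\ell$. This set contains a gate with probability at most $16N^5B/\Lambda$.

Second, the scheduler may take that jump. The gates are then between $\Lambda-B$ and $\Lambda+B$ slots away, so exactly one more interval is used. Our master offers the length $\Lambda$ at its posts. An irregular arrival therefore needs a jump of another master, and so one of that master's posts must be one of our gates. Each other master has on average at most two sessions that overlap ours, with at most $HQ$ posts in each. Averaging over their paths gives a probability of at most $16NHQB/\Lambda$.

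Now suppose that the prize is won and every arrival is regular. A jump to level $\ell\ge2$ starts from an arrival at level $\ell-1$. Working back from level $H$, we see that the selections trace an accepting run of the automaton from its initial state. The symbol $0$ causes rejection, so all the symbols were displayed by cells.

Consider one of the $n$ repetitions of the protocol, given the past at the start of its first stage. It begins with a message, so whether its coins are stored depends only on future renewal times of the cells. By (5), they are all stored except with probability $1/50$.

Condition on renewal times for which they are stored, and on all other randomness except the labels that store them. These labels are independent and uniform, and each is drawn after the corresponding message has been read. The scheduler is then a prover in the sense of Lemma 1. So the repetition is passed with probability at most $1/4+1/50<1/2$, and all $n$ are passed with probability at most $2^{-n}$.

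The total is at most $2^{-n}+16H(N^5+NHQ)B/\Lambda$, and $2^{-n}\le1/\Lambda$ for large $n$. ∎

**3.6. Proof of Theorem 2.** Put $\alpha=\delta/6$. Choose $c$ so that, for large $n$,

$$60NT\le\Lambda^{1+\alpha},\qquad p_0\le\Lambda^{-1+\alpha}.$$

If $\Phi$ is true, Lemma 2 gives $G^*\ge\Lambda^{-1-\alpha}$. Since $K\le\Lambda^{1+\alpha}$,

$$K^{-1+\delta}G^*\ge\Lambda^{-2+4\alpha}. \tag{6}$$

For large $t$ each cell has $d+\theta_i(t)\le1$. The masters form the fraction $n/(n+1)$ of the users. So, if every master has $\theta_i(t)\le\Lambda^{-2+2\alpha}$, then

$$G(\theta(t))\le\big(2\Lambda^{-2+2\alpha}\big)^{n/(n+1)}\le\Lambda^{-2+3\alpha}. \tag{7}$$

If $\Phi$ is false, Lemma 3 bounds the long run throughput of each master by $p_0/T\le\Lambda^{-2+\alpha}$. Thus $G^*\le\Lambda^{-2+3\alpha}$. Comparison with (6) proves (a).

For (b), let a *configuration* consist of the memory contents, the channel states and the time until the next selection. Put $J=\Lambda^2$. Suppose that $\Phi$ is true, and take the assumed scheduler. By (6) and (7), some master has $\theta_i(t)>\Lambda^{-2+2\alpha}$ for arbitrarily large $t$. Cut time into blocks of $J$ slots. By averaging, there is a configuration from which this master expects at least $\Lambda^{2\alpha}/2$ prizes in the next $J$ slots.

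If $\Phi$ is false, then for every circuit, configuration and master, the expected number is at most

$$1+Jp_0/T\le1+\Lambda^{\alpha}.$$

The first term accounts for a session already in progress.

Take as the certificate a circuit, a configuration and the name of a master. Simulate $J$ slots polynomially many times, and average the number of prizes. This separates the two cases with high probability, so deciding $\Phi$ is in MA. ∎

## 4 Extensions

**4.1. Idling Allowed: Proof of Theorem 3.** For (a), introduce variables $y_{i,t}(x)\ge0$ for $0\le t<L$, and define

$$b_{i,t}(x)=\sum_{t'<t}\ \sum_{x':\,s_i(x')>t-t'}y_{i,t'}(x')P_i^{t-t'}(x',x).$$

Impose the constraints

$$y_{i,t}(x)+b_{i,t}(x)\le\pi_i(x),\qquad\sum_{i,x}\big[y_{i,t}(x)+b_{i,t}(x)\big]\le1. \tag{8}$$

Take any scheduler and any $L$ consecutive slots. The probabilities that $i$ is selected in state $x$ in the $t$th of these slots satisfy (8), because intervals do not overlap. The constraints are convex. Averaging over such groups of slots shows that some feasible $y$ has $G(\widehat\theta)\ge G^*$, where $\widehat\theta_i=L^{-1}\sum_{t,x}y_{i,t}(x)r_i(x)$.

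Use blocks of $2L$ slots, and start intervals only in the first half. Suppose that user $i$ is in state $x$ in slot $t$ of a block, and that none of its earlier requests in the block covers this slot. It then requests an interval with probability $y_{i,t}(x)/[\pi_i(x)-b_{i,t}(x)]$, where $0/0=0$. By induction on $t$, the probability of a request in state $x$ is $y_{i,t}(x)$, and that of being covered in state $x$ by an earlier request is $b_{i,t}(x)$.

Mark each request with probability $1/2$. Serve a marked request unless its first slot is covered by a marked request of another user, and idle in the unused slots. Served requests do not overlap. By (8) and the independence of the users, a marked request is served with conditional probability at least $1/2$. The throughputs are therefore at least $\widehat\theta/8$.

To obtain a circuit, first replace $y$ by $0.9y+0.1y^0$, where $y^0_{i,0}=\pi_i/N$ and the other entries of $y^0$ vanish. Then $\widehat\theta_i\ge Er_i/(10NL)$, and the $\pi_i(x)$ have polynomial bit length. So rounding the request probabilities to polynomially many bits loses at most a tenth of each guarantee. Since $0.81/8>1/10$, (a) follows.

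For (b), use the system of Section 3.3 with new data values. Set $r_i=s_i$ in every state, plus a bonus of $1/N$ in the prize states. Put $\beta=1/(120N^2T)$.

Let $\Phi$ be true. The scheduler of Lemma 2 now has total throughput at least $1+1/(60NT)$, and gives no user more than $2$. Always selecting user $i$ gives that user at least $1$. Since idling is allowed, schedulers can be time shared over long blocks. Give the fraction $1/(2N)$ of the time to the first scheduler, and use the rest to equalize the throughputs. This yields $G^*\ge d+(1+\beta)/N$.

Now $G(\theta)\le d+\sum_i\theta_i/N$ and $Nd\le1$. So a scheduler with value at least $(1-\beta/8)G^*$ has

$$\limsup_t\sum_i\theta_i(t)\ge1+5\beta/8. \tag{9}$$

Let $\Phi$ be false. The data credited in $J$ slots is at most $J+L$, minus the number of idle slots, plus the bonuses. An idle slot lies in at most one session of each master. Its cost therefore covers all the bonuses won later in those sessions. By Lemma 3, a session yields a bonus before its first idle slot with probability at most $p_0$. From any configuration, the expected total is thus at most

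$$J+L+1+Jp_0/T.$$

For $J=\Lambda^3$ and large $c$, this is at most $(1+\beta/4)J$. By (9), a true formula gives a configuration with expected total at least $(1+\beta/2)J$. Since $1/\beta$ is polynomial in $n$, the certificate and simulation of Section 3.6 apply with $\delta=\beta/8$. ∎

**4.2. Intervals of One or Two Slots: Proof of Theorem 4.** Fix a language in PSPACE. Membership of $y\in\{0,1\}^n$ can be expressed by a polynomial size formula

$$\Phi(y)=\mathsf Q_1z_1\cdots\mathsf Q_mz_m\,\varphi(y,z),$$

where the $\mathsf Q_j$ are quantifiers and $\varphi$ is a 3-CNF [2].

*The system.* Take one user for each variable, one to supply constants, and a *floor* user. The channels have the renewal form of Section 3.3, with renewal probability $1-\rho$, where $\rho=1/(10N^2)$. The cap $T=K$ is polynomial in $n$, and is fixed by the length of the computation below. The user of a variable draws its value as a fair bit at a prescribed positive age. For the $y$ variables this age is $2$. Every row of $P_i$ gives probability $1-\rho$ to the single state of age $0$, so the condition on the rows holds.

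At age $0$ every user offers one slot and $r=1$. At other ages the offer is one slot and $r=1/4$, unless stated otherwise. The floor user always offers one slot, and all two-slot offers will have $r\le7/4$.

*The optimum.* Let $a(x)$ and $b(x)$ be the best one-slot and two-slot offers in the joint state $x$, with $b=-\infty$ if there is none. By Brouwer's theorem there is a function $D$, with values in $[0,2]$, such that

$$D=\max\{a,\ b-PD\}. \tag{10}$$

Put $p=\rho^N$. If some user has age $0$, then $D\ge1$. Hence $PD\ge1-p\ge3/4$ everywhere, and so $D\le1$. Thus $D=1$ whenever some user has age $0$.

Define the *regret* of a one-slot selection as $D-r$, with $r=0$ for idling. Define that of a two-slot selection as $D+PD-r$. By (10), regrets are nonnegative and some selection has zero regret. Each slot is covered exactly once. So, with $g=\sum_x\pi(x)D(x)\ge3/4$,

$$\sum_i\theta_i(t)=g-\frac1tE[\text{total regret before }t]+O(1/t). \tag{11}$$

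It follows that $G^*\le d+g/N$. To see that equality holds, use a stationary rule with zero regret. If all ages are $0$ in two successive slots, then a selection is due in the second, and any user can be chosen without regret. All other slots together supply throughput at most $4N\rho\le g/N$. The free choices can therefore bring every throughput to $g/N$.

*Making (10) compute.* Consider the states in which all users have the same age $t\in\{2,\dots,T\}$. On these, write

$$D=\tfrac12+c_tv_t,\qquad c_t=p^{T-t}/20.$$

At age $T$ the floor user offers $1/2$, so $v_T=0$. At each age $2\le t<T$, one designated user other than the floor user offers two slots and

$$r=(3-p)/2+c_t\gamma_t,$$

where $\gamma_t\in[-1,1]$ is a constant or a function of that user's bit. In the next slot, all ages equal $t+1$ with probability $p$, and otherwise $D=1$. Therefore

$$b-PD=\tfrac12+c_t(\gamma_t-Ev_{t+1}), \tag{12}$$

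where $E$ averages over any bit drawn at age $t+1$. If the floor user offers $1/2$ at age $t$, then $v_t=(\gamma_t-Ev_{t+1})^+$. If it offers $1/4$, then $v_t=\gamma_t-Ev_{t+1}$, provided that this number is at least $-5$.

Working down from age $T$, we can thus apply the instructions $v\leftarrow\gamma-v$ and $v\leftarrow(\gamma-v)^+$. Two instructions suffice to add a term $\gamma$, or to take a positive part. All the values below lie in $[-4,4]$.

Start with $v=0$. For each clause, with literals $\ell_1,\ell_2,\ell_3$, put $h=1-\ell_1-\ell_2-\ell_3$. Replace $v$ by $\max\{v,h\}=h+(v-h)^+$, adding one term at a time. Then replace $v$ by $1-v$. Now $v$ is the indicator of $\varphi$.

Next treat $z_m,\dots,z_1$ in turn. Suppose that $v$ is $\lambda$ times the indicator of the current formula. Prescribe that $z_j$ is drawn at the age reached so far, so that the next instruction averages over it. The average $\bar v$ is $0$, $\lambda/2$ or $\lambda$. Form

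$$(\bar v-\lambda/2)^+\ \text{ if }\mathsf Q_j=\forall,\qquad \lambda/2-(\lambda/2-\bar v)^+\ \text{ if }\mathsf Q_j=\exists.$$

The result is $\lambda/2$ times the indicator of the quantified formula.

Choose $T$ so that this computation ends at age $3$, with $v_3=2^{-m}I_{\{\Phi(y)\}}$. At age $2$, take $\gamma_2=2^{-m-1}$ and let the floor user offer $1/2$. By (12), the two-slot offer is best exactly when $\Phi(y)$ is false. Taking it when $\Phi(y)$ is true, or declining it when $\Phi(y)$ is false, has regret at least $\Delta=2^{-m-1}c_2$.

*Extracting a circuit.* The event that all ages equal $2$ in a given slot has probability $\mu=[(1-\rho)\rho^2]^N$. On this event a selection is due, since no two-slot interval was offered at age $1$. Also, $y$ has just been drawn, so it is uniform and independent of the scheduler's memory.

Choose $k$, polynomial in $n$, with $(N+1)2^{-k}<\mu\Delta2^{-n}$. By (11), a scheduler with value at least $(1-2^{-k})G^*$ has an average regret whose lower limit is at most $(N+1)2^{-k}$. So there is a slot in which, given the event, it errs with probability less than $2^{-n}$.

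Fix memory contents and random bits for which the error probability over $y$ is less than $2^{-n}$. The circuit then errs for no $y$. It decides the language on inputs of length $n$, and its size is polynomial in $n$. ∎
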